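# DoCoM at the Worst Agent: Mixing Time and a Resonance in Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether DoCoM, the doubly compressed gradient tracking method of Yau & Wai (2023), serves every agent as well as it serves the network on average. We show that it need not. On undirected expanders with $n$ agents, step sizes independent of $n$ can keep the gradient at one agent $n^{\Omega(1)}$ times above its root mean square over the network, even without noise or compression. We then prove that every agent attains the optimal leading sample complexity $\mathcal O(\sigma/(n\epsilon^3))$ with a step size of order at most $\delta\tau^{-3/2}$. Here $\delta$ is the compression quality and $\tau$ is the mixing time of the network. The exponent $3/2$ is sharp, and it arises because the two gossip steps run at the same speed. Halving the consensus step size of the tracker reduces the network cost to $\tau/\delta$, for every doubly stochastic mixing matrix. On every symmetric one, no tuning with consensus step sizes $\mathcal O(\delta)$ does better.

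## 1 Introduction

A decentralized algorithm ends with one model per agent, and each agent has to use its own. Non-convex convergence theory, however, usually concerns the averaged iterate, which no agent holds, or the mean error over the agents.

The difference is visible in the work of Yau & Wai (2023). Their DoCoM algorithm combines momentum-based variance reduction with two compressed gossip steps, one for the iterate and one for a gradient tracker. Their abstract promises stationarity at all agents, and their experiments report the *worst* agent. Their theorem bounds a mean over the agents. Passing from this mean to a maximum loses a factor $n$, which would cancel the benefit of cooperation. This leads us to ask:

> *Does the worst agent in DoCoM enjoy the near-optimal sample complexity? Which property of the network determines its cost?*

**Table 1: Complexity of reaching $\mathbb E\|\nabla f\|^2\le\epsilon^2$ under mean square smoothness.** Here $\rho$ is the spectral gap and $\tau\le\lceil\log(4n)/\rho\rceil$. Smoothness and initialization constants are omitted.

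| Algorithm | Guarantee for | Complexity |
|---|---|---|
| DoCoM (Yau & Wai, 2023) | mean over agents | $\frac{\sigma^3}{n\epsilon^3}+\frac{n}{\delta^2\rho^4\epsilon^2}+\frac{n^{1.25}\sigma^{1.5}}{\delta^{2.25}\rho^{4.5}\epsilon^{1.5}}$ |
| MoTEF-VR (Islamov et al., 2024) | averaged iterate | $\frac{\sigma}{n\epsilon^3}+\frac{\sigma^{2/3}}{n^{2/3}\delta^{1/3}\rho^{2/3}\epsilon^{8/3}}+\frac1{\delta\rho^3\epsilon^2}$ |
| **Detuned DoCoM** (Theorem 3.1) | **every agent** | $\frac{\sigma}{n\epsilon^3}+\frac{\sigma^2}{n\epsilon^2}+\frac{\tau}{\delta\epsilon^2}+\frac{\tau\sigma}{\delta\epsilon}$ |

Our answers are as follows.

- **One agent can be polynomially worse than the average.** On bounded-degree expanders, gradient tracking can focus small disturbances on one agent. The amplification is about $n^{c(\eta L/\gamma)^{2/3}}$, where $\eta$ and $\gamma$ are the descent and consensus step sizes. It persists throughout the run (Theorem 4.1).
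- **A sharp step size restores the rate.** DoCoM is sample-optimal at every agent when $\eta L\lesssim\gamma\tau^{-3/2}$ (Theorem 3.1). This condition is necessary up to $\log\log n$ factors on expanders, and up to constants on directed cycles.
- **Halving one step size replaces $\tau^{3/2}$ by $\tau$.** The change needs no extra memory or communication. The resulting dependence is tight on every symmetric network (Theorem 4.3).
- **The analysis is local.** We measure errors through a random walk started at each agent. This allows $\gamma\asymp\delta$ on all networks, including directed ones.

**Related Works.** Compressed gossip is due to Koloskova et al. (2019), and the momentum estimator to Cutkosky & Orabona (2019). Guarantees of average type for gradient tracking appear in Xin et al. (2021) and Koloskova et al. (2021). For compressed methods, see Zhao et al. (2022), Islamov et al. (2024) and Alghunaim & Yuan (2026). Per-agent bounds are classical for convex problems with bounded gradients (Duchi et al., 2012). They are also customary in decentralized online learning, where Yang et al. (2026) treat compression. Bounded gradients remove the feedback loop studied here.

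Several of our ideas have precedents. The amplification resembles string instability in vehicle platoons (Seiler et al., 2004) and the instability of second-order consensus on directed rings (Tegling et al., 2023). We transfer it to undirected graphs with the spherical functions of a tree (Figà-Talamanca & Picardello, 1983). Hansson & Tegling (2024) use two distinct consensus gains to obtain $\ell_\infty$ bounds for linear vehicle formations, and our detuning applies the same device. Push–pull methods also mix the iterate and the tracker differently (Pu et al., 2021). Our proof closes with a small-gain argument in the style of Nedić et al. (2017).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute row sum. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Let $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. A bar denotes the average over agents.

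## 2 Problem Setup & Background

The $n\ge2$ agents start from a common point $\theta^0$ and consider
$$\min_{\theta\in\mathbb R^d} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta).\tag{1}$$
Let $f(\theta^0)-\inf f\le\Delta$ and $\Gamma:=\max_i\|\nabla f_i(\theta^0)\|$. We use the assumptions of Yau & Wai, without requiring a symmetric mixing matrix.

**Assumption 2.1.** For all $i,\theta,\theta'$, we have $\mathbb E\|\nabla f_i(\theta;\zeta)-\nabla f_i(\theta';\zeta)\|^2\le L^2\|\theta-\theta'\|^2$.

**Assumption 2.2.** Each $\nabla f_i(\theta;\zeta)$ has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$. Samples are independent across agents and of the past.

**Assumption 2.3.** Conditionally on the past, each call to the compressor satisfies $\mathbb E\|x-\mathcal Q(x)\|^2\le(1-\delta)\|x\|^2$, where $\delta\in(0,1]$.

**Assumption 2.4.** The matrix $W$ is non-negative, doubly stochastic, irreducible, and supported on the communication links.

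**Mixing Time.** Put $\Lambda=I-W$ and $\widetilde W=(I+W)/2$. The mixing time of the lazy walk is
$$\tau:=\min\{t\ge1:\|\widetilde W^t-J\|_\infty\le1/2\}.\tag{2}$$
If $\|W-J\|_2\le1-\rho$, then $\|\widetilde W^t-J\|_\infty\le\sqrt n\,(1-\rho/2)^t$, so $\tau\le\lceil\log(4n)/\rho\rceil$. On bounded-degree expanders $\tau\asymp\log n$. On directed or undirected cycles with uniform weights $\tau\asymp n^2$.

## 3 Proposed Detuned DoCoM Algorithm

We give each gossip step of DoCoM its own step size:
$$
\begin{aligned}
\hat\theta_i^{t+1}&=\hat\theta_i^t+\mathcal Q(\theta_i^t-\eta g_i^t-\hat\theta_i^t),\\
\theta_i^{t+1}&=\theta_i^t-\eta g_i^t+\gamma_\theta\textstyle\sum_jW_{ij}(\hat\theta_j^{t+1}-\hat\theta_i^{t+1}),\\
v_i^{t+1}&=\nabla f_i(\theta_i^{t+1};\zeta_i^{t+1})+(1-\beta)\big(v_i^t-\nabla f_i(\theta_i^t;\zeta_i^{t+1})\big),\\
\hat g_i^{t+1}&=\hat g_i^t+\mathcal Q(g_i^t+v_i^{t+1}-v_i^t-\hat g_i^t),\\
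g_i^{t+1}&=g_i^t+v_i^{t+1}-v_i^t+\gamma_g\textstyle\sum_jW_{ij}(\hat g_j^{t+1}-\hat g_i^{t+1}).
\end{aligned}\tag{3}
$$
Initially $\theta_i^0=\hat\theta_i^0=\theta^0$ and $\hat g_i^0=0$, and $g_i^0=v_i^0$ averages $b_0$ stochastic gradients. We consider two versions, distinguished by a factor $\chi$.

- **Original DoCoM:** $\gamma_\theta=\gamma_g=\gamma$. Set $\chi=\sqrt\tau$.
- **Detuned DoCoM:** $\gamma_\theta=\gamma$ and $\gamma_g=\gamma/2$. Set $\chi=1$.

To see why they differ, remove noise and compression and let every $f_i$ have curvature $h$. With $\alpha=\eta h$, an eigenvalue $p$ of $I-\gamma\Lambda$ gives original DoCoM the characteristic polynomial
$$\Phi(z,p)=(z-p)^2+\alpha p^2(z-1).\tag{4}$$
At $\alpha=0$ it has a double root, which therefore moves at order $\sqrt\alpha$. This is harmless for real $p$. But a wave converging on one agent through a tree-like neighborhood behaves as if $p$ were complex, and then it can grow. Detuning splits the double root.

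### 3.1 Main Results

> **Theorem 3.1.** There is an absolute constant $c\in(0,1/4]$ with the following property. Under Assumptions 2.1–2.4, run either version with
> $$\gamma\le c\delta,\qquad \eta\le\frac{c\gamma}{\chi\tau L},\qquad\beta=\frac{\eta^2L^2}{cn}.\tag{5}$$
> Then for every $T\ge1$,
> $$\max_i\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(\theta_i^t)\|^2+L^2\|\theta_i^t-\bar\theta^t\|^2\Big]\lesssim\frac{\Delta}{\eta T}+\frac{\beta\sigma^2}{n}+\frac{\sigma^2}{n\beta b_0T}+\frac{\chi^2\tau\Gamma^2}{\gamma T}.\tag{6}$$

**Sample Complexity at Every Agent.** Choose $\gamma=c\delta$, $b_0=T$ and $\eta=\min\{c\gamma/(\chi\tau L),\,n\epsilon/(L\sigma)\}$. Let $\mathsf T$ be uniform on $\{0,\dots,T-1\}$. By (6), $\max_i\mathbb E\|\nabla f(\theta_i^{\mathsf T})\|^2\lesssim\epsilon^2$ as soon as
$$T\ge\frac{L\Delta\sigma}{n\epsilon^3}+\frac{\sigma^2}{n\epsilon^2}+\frac{\chi\tau}{\delta}\Big(\frac{L\Delta+\chi\Gamma^2}{\epsilon^2}+\frac\sigma\epsilon\Big).\tag{7}$$
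Each agent draws at most $2T$ samples. The first two terms match the lower bound of Arjevani et al. (2023), divided among $n$ agents.

**Impacts of Network Topology.** For detuned DoCoM the network factor is $\tau/\delta\lesssim\log(4n)/(\delta\rho)$. The best published factor that we know for a compressed variance-reduced method is $1/(\delta\rho^3)$, and it concerns the averaged iterate.

Allowing non-symmetric $W$ also helps on undirected graphs. Consider the ring, used in all experiments of Yau & Wai. Let agent $i$ simulate two virtual agents $i,1-i\in\mathbb Z_{2n}$, both with objective $f_i$. Let $W$ send $x$ to $x+1$ with probability $1-1/n$, and to $-x$ otherwise. This matrix is doubly stochastic and uses only ring links. Diaconis et al. (2000) prove that it mixes in total variation in $\mathcal O(n)$ steps. Since $\widetilde W^t$ is a binomial mixture of powers of $W$, we get $\tau\lesssim n$. The network factor becomes $n/\delta$, whereas $1/(\delta\rho^3)\asymp n^6/\delta$.

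**Impact of the Compressor.** The condition $\gamma\lesssim\delta$ cannot be dropped in general. The map $\mathcal Q(x)=\kappa x$ with $\kappa=1+\sqrt{1-\delta}$ satisfies Assumption 2.3. On a real eigenvalue $\lambda$ of $\Lambda$, compressed gossip then has characteristic polynomial $z^2-(2-\kappa-\gamma\lambda\kappa)z+1-\kappa$. If $\gamma\lambda>2\delta$, this is negative at $z=-1$, so the gossip step is unstable.

### 3.2 Proof of Theorem 3.1

Translate so that $\theta^0=0$. A *signal* $X=(X^t)_{0\le t<T}$ is a sequence of square-integrable random $n\times d$ matrices with rows $x_i^t$. By induction, the stacked variables $\Theta,V,G$ of (3) are signals. Let $(BX)^t=X^{t-1}$ with $X^{-1}=0$, and let $D=I-B$.

Set $q=\tau/(\tau+1)$ and $R=(1-q)\sum_{k\ge0}q^kW^k$. Row $i$ of $R$ is the law of a walk from $i$, stopped after a geometric time of mean $\tau$. Define
$$|X|_i^2=\sum_{t<T}\mathbb E\|x_i^t\|^2,\qquad\|X\|_{\max}=\max_i|X|_i,\qquad\|X\|_{\rm loc}^2=\max_i\sum_jR_{ij}|X|_j^2.\tag{8}$$
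Since $R$ is doubly stochastic, $\frac1n\sum_i|X|_i^2\le\|X\|_{\rm loc}^2\le\|X\|_{\max}^2$. The shift $B$ is non-expansive in $\|\cdot\|_{\rm loc}$. By Jensen's inequality, so is every stochastic matrix that commutes with $W$.

Our first lemma describes exact gossip in these norms.

**Lemma 3.2.** Let $\gamma\le1/2$, $P=I-\gamma\Lambda$, $K=\tau/\gamma$ and
$$\mathcal S=(I-BP)^{-1}\Pi=\sum_{t\ge0}B^t(P^t-J).$$
Then $\sum_{t\ge0}\|P^t-J\|_\infty\le2K$, and every signal $X$ satisfies
$$\|\mathcal SX\|_{\max}\lesssim K\|X\|_{\rm loc},\tag{9}$$
$$\|D\mathcal SX\|_{\rm loc}+\|\gamma\Lambda\mathcal SX\|_{\rm loc}\lesssim\sqrt\tau\,\|X\|_{\rm loc},\tag{10}$$
$$\|\gamma\Lambda D\mathcal SX\|_{\rm loc}\lesssim\gamma\|X\|_{\rm loc}.\tag{11}$$
If the signal $O$ vanishes for $t\ge1$, then
$$\|\mathcal SO\|_{\max}\lesssim\sqrt K\,\|O\|_{\max},\qquad\|\gamma\Lambda\mathcal SO\|_{\rm loc}\lesssim\sqrt\gamma\,\|O\|_{\max}.\tag{12}$$

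Bound (9) passes from local averages to individual agents without a factor $n$. Bound (11) does not involve the network, and it controls the compression error.

Both gossip steps of (3) have the following form, with $\hat X^0=0$ and an input signal $U$ satisfying $U^0=0$:
$$\hat X^t=\hat X^{t-1}+\mathcal Q(X^{t-1}+U^t-\hat X^{t-1}),\qquad X^t=X^{t-1}+U^t-\gamma\Lambda\hat X^t.\tag{13}$$
Let $O=(X^0,0,0,\dots)$, and let $\dot X=DX-O$ be the signal of increments. Define the compression error by $E^0=0$ and $E^t=X^{t-1}+U^t-\hat X^t$. Then $(I-BP)X=O+PU+\gamma\Lambda E$, and hence
$$\Pi X=\mathcal S(O+PU+\gamma\Lambda E).\tag{14}$$

**Lemma 3.3.** If $\gamma/\delta$ is below an absolute constant, then
$$\|\dot X\|_{\rm loc}+\gamma\|E\|_{\rm loc}\lesssim\|U\|_{\rm loc}+\|D\mathcal SU\|_{\rm loc}+\sqrt\gamma\,\|O\|_{\max}.\tag{15}$$

The last lemma is the standard momentum estimate, applied agent by agent. Write $\omega_i^t=v_i^t-\nabla f_i(\theta_i^t)$, $m=\|D\Theta\|_{\rm loc}$ and $N^2=\sigma^2(\beta^2T+1/b_0)$.

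**Lemma 3.4.** For $\beta\in(0,1]$,
$$\|\dot V\|_{\rm loc}\lesssim Lm+N,\qquad\sum_{t<T}\mathbb E\|\bar\omega^t\|^2\le\frac{2(L^2m^2+N^2)}{n\beta}.\tag{16}$$

The three lemmas are proved in Appendix A. Below, the subscripts $\theta$ and $g$ indicate the gossip step, and $K=\tau/\gamma$. Hidden constants do not depend on $c$, provided it is small enough.

**The Tracker.** Its input is $\dot V$, and its initial signal satisfies $\|O\|_{\max}\le\Gamma+N$. Put
$$\Xi=K\|\dot V\|_{\rm loc}+\sqrt K\,\|O\|_{\max}.$$
By (15) and (10), $\gamma\|E_g\|_{\rm loc}\lesssim\sqrt\tau\,\|\dot V\|_{\rm loc}+\sqrt\gamma\,\|O\|_{\max}$. Equivalently, $\sqrt\tau\,\|E_g\|_{\rm loc}\lesssim\Xi$.

Let $Y=O+P_g\dot V+\gamma_g\Lambda E_g$, so that $\Pi G=\mathcal S_gY$. Applying (12), (9) and (10) to the three terms of $Y$ gives
$$\|\mathcal S_gY\|_{\rm loc}+\|\mathcal S_\theta Y\|_{\rm loc}\lesssim\Xi.\tag{17}$$
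We claim that
$$\|D\mathcal S_\theta G\|_{\rm loc}=\|D\mathcal S_\theta\mathcal S_gY\|_{\rm loc}\lesssim\chi\,\Xi.\tag{18}$$
For original DoCoM, this follows from (10) and (17). For detuned DoCoM, we have $D=2(I-BP_g)-(I-BP_\theta)$. Therefore
$$D\mathcal S_\theta\mathcal S_g=2\mathcal S_\theta-\mathcal S_g,$$
and (17) gives (18) with $\chi=1$. This is the only step where the two versions differ.

**The Iterate.** Its input is $-\eta BG$ and its initial value is zero. Let $H^2=\sum_{t<T}\mathbb E\|\bar g^t\|^2$, so that $\|G\|_{\rm loc}\lesssim H+\Xi$. Using (15) and (18), and then (14) and (9), we obtain
$$m+\gamma\|E_\theta\|_{\rm loc}\lesssim\eta(H+\chi\Xi),\qquad\|\Pi\Theta\|_{\max}\lesssim\eta K(H+\chi\Xi).\tag{19}$$

**Closing the Loop.** Put $\Xi_0=KN+\sqrt K\,\Gamma$. By (16) and (19),
$$\Xi\lesssim KLm+\Xi_0\lesssim\eta LK(H+\chi\Xi)+\Xi_0.$$
Since $\eta LK\chi\le c$, the term in $\Xi$ on the right can be absorbed. This gives $\chi\Xi\lesssim H+\chi\Xi_0$. With $n\beta=\eta^2L^2/c$, it follows that
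$$\frac{L^2m^2}{n\beta}+L^2\|\Pi\Theta\|_{\max}^2\lesssim c\,(H^2+\chi^2\Xi_0^2).\tag{20}$$

Gossip preserves averages, so $\bar\theta^{t+1}=\bar\theta^t-\eta\bar g^t$ and $\bar g^t=\bar v^t$. Each $f_i$ is $L$-smooth and $\eta\le1/(2L)$, so
$$f(\bar\theta^{t+1})\le f(\bar\theta^t)-\frac\eta2\|\nabla f(\bar\theta^t)\|^2-\frac\eta4\|\bar g^t\|^2+\frac\eta2\|\bar v^t-\nabla f(\bar\theta^t)\|^2.$$
Summing over $t<T$ yields
$$\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2+\frac{H^2}2\le\frac{2\Delta}\eta+2\sum_{t<T}\mathbb E\|\bar\omega^t\|^2+2L^2\|\Pi\Theta\|_{\max}^2.$$
Insert (16) and (20), and take $c$ small enough to absorb $H^2$. Using (20) once more,
$$\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2+L^2\|\Pi\Theta\|_{\max}^2\lesssim\frac\Delta\eta+\frac{N^2}{n\beta}+\chi^2K^2N^2+\chi^2K\Gamma^2.$$
By (5), $\chi^2K^2\le1/(n\beta)$. Finally, $\|\nabla f(\theta_i^t)\|\le\|\nabla f(\bar\theta^t)\|+L\|\theta_i^t-\bar\theta^t\|$. Dividing by $T$ proves (6). ∎

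## 4 Hard Instances

**Setup.** All instances use exact gradients and $\mathcal Q(x)=x$. They are therefore admissible for every $\sigma$ and $\delta$, and the choice of $\beta$ and $b_0$ is irrelevant. The proofs are in Appendix B.

**Expanders.** Lubotzky et al. (1988) construct, for infinitely many $n$, a $6$-regular graph of girth at least $\frac23\log_5n$ whose adjacency eigenvalues, apart from the top one, lie in $[-2\sqrt5,2\sqrt5]$. Let $W$ be its adjacency matrix divided by $6$. Then $W$ is symmetric, $\rho\ge1/4$ and $\tau\asymp\log n$.

> **Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Run original DoCoM on such a graph, with $n$ large, $\gamma\le1/4$ and $\eta\le2/L$. Put
> $$a=\min\{1,\eta L/\gamma\},\qquad A=\max\big\{1,\ c_0\,\eta L\,a^{4/3}\,n^{c_0a^{2/3}}\big\}.$$
> There is a time $t_0$, independent of $\epsilon$, such that for every small $\epsilon$ some instance with $d=3$ and $\Gamma\lesssim\epsilon$ has an agent $o$ with
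> $$\|\nabla f(\theta_o^t)\|\ge2\epsilon\quad\text{and}\quad\frac1n\sum_i\|\nabla f(\theta_i^t)\|^2\lesssim\frac{\epsilon^2}{A^2}\qquad\text{for all }t_0\le t\le\frac{A^2\Delta}{8\eta\epsilon^2}.$$

For fixed step sizes, the worst agent thus needs $n^{\Omega(1)}L\Delta/\epsilon^2$ iterations. In contrast, step sizes independent of $n$ suffice for the mean error of gradient tracking on expanders (Xin et al., 2021). This does not contradict the theorem of Yau & Wai, whose conditions force $\eta L=\mathcal O(n^{-1/4})$.

Retuning $\eta$ does not remove the loss. Steps above $2/L$ already diverge on a quadratic. Let $n$ be so large that $\tau\ge1/\gamma$, and let $C$ be a large constant. If $a\ge(C\log\tau/\tau)^{3/2}$, then $n^{c_0a^{2/3}}\ge\tau^6$, which gives $A^2\gtrsim\tau^3\ge\tau^2/\gamma$. Otherwise $\eta L\lesssim\gamma(\log\tau/\tau)^{3/2}$. In both cases, a guarantee at every agent requires
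$$T\gtrsim\frac1\gamma\Big(\frac{\tau}{\log\tau}\Big)^{3/2}\frac{L\Delta}{\epsilon^2}.$$

**Directed Cycles.** Here the exponent $3/2$ holds without a logarithm.

> **Proposition 4.2.** Let $W_{j,j+1}=1$ on $\mathbb Z_n$, with $n$ large and $\gamma\le1/4$. If $\eta L\ge16\gamma(2\pi/n)^3$, original DoCoM diverges on a one-dimensional instance with $L$-smooth, strongly convex quadratics $f_i$.

On this network original DoCoM needs $\eta L\lesssim\gamma/n^3$. By Theorem 3.1, detuned DoCoM admits $\eta L\asymp\gamma/n^2$.

**Every Symmetric Network.** The remaining factor $\tau/\gamma$ cannot be tuned away.

> **Theorem 4.3.** Let $W$ be any symmetric matrix satisfying Assumption 2.4. Let $\eta>0$ and $0<\gamma_\theta,\gamma_g\le\gamma\le1/4$. There are functions $f_i(\theta)=\frac L2\theta^2+b_i\theta$ with $|b_i|\le1$ such that (3), started at $0$, satisfies
> $$\max_i\sum_{t\ge0}|f'(\theta_i^t)|^2\gtrsim\tau/\gamma.$$

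These instances have $L\Delta+\Gamma^2\le3/2$. They match (6) for detuned DoCoM with $\sigma=0$ and the largest step size allowed by (5).

## 5 Conclusions

The worst agent of DoCoM is governed by the mixing time of the network. Equal consensus step sizes create a resonance that can cost a further factor $\sqrt\tau$, and halving one of them removes this factor.

Our lower bounds concern recursion (3), not all decentralized algorithms. Our upper bound controls each agent's expected error, and we leave open the expected maximum over agents. We have not optimized constants or run experiments, so the network size at which the amplification becomes visible is also open.

## A Missing Proofs from Section 3.2

### A.1 Proof of Lemma 3.2

**Mixing.** By submultiplicativity, $d_k:=\|\widetilde W^k-J\|_\infty\le2\cdot2^{-\lfloor k/\tau\rfloor}$. Cauchy–Schwarz gives
$$|(\widetilde W^k-J)X|_j^2\le d_k\sum_l(\widetilde W^k+J)_{jl}|X|_l^2.$$
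Both $\widetilde W^k$ and $J$ commute with $R$. Hence $\widetilde W^k-J$ has operator norm at most $\sqrt{2d_k}$ for $\|\cdot\|_{\rm loc}$.

Since $P=(1-2\gamma)I+2\gamma\widetilde W$, the matrix $P^t-J$ is a binomial mixture of the matrices $\widetilde W^k-J$. For each $k$, the mixture weights sum over $t$ to $1/(2\gamma)$. Therefore
$$\sum_t\|P^t-J\|_\infty\le2K,\qquad\|\mathcal SX\|_{\rm loc}\lesssim K\|X\|_{\rm loc}.$$

**Damping.** Put $\nu=1/K$ and $\mathcal H=((1+\nu)I-BP)^{-1}$. Then $\mathcal S=\mathcal H(\Pi+\nu\mathcal S)$, and the second factor has norm $\mathcal O(1)$ for $\|\cdot\|_{\rm loc}$. It thus suffices to prove (9)–(11) with $\mathcal H$ in place of $\mathcal S$.

All these operators are causal, so we may extend $X$ by zero and use Parseval's identity in time. This replaces $B$ by a complex number $z$ with $|z|=1$. Write $s=|1-z|$ and $\mu=1+\nu-(1-\gamma)z$. Then
$$|\mu|^2=(\gamma+\nu)^2+(1+\nu)(1-\gamma)s^2,\qquad\mathcal H(z)=\sum_{k\ge0}\frac{(\gamma z)^k}{\mu^{k+1}}W^k.$$
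The $k$th coefficient has modulus at most $\gamma^k/(\gamma+\nu)^{k+1}=K(1-q)q^k$. Consequently
$$|\mathcal HX|_i\le K\sum_jR_{ij}|X|_j\le K\|X\|_{\rm loc},$$
which proves (9).

**Frequency Bounds.** Fix $i$ and use the Hilbert norm $(\sum_jR_{ij}\|x_j\|^2)^{1/2}$. Entrywise $RW\le R/q$, so Jensen's inequality gives $\|W\|\le q^{-1/2}\le1+1/(2\tau)$. Hence
$$\|\mathcal H(z)\|\le\frac1{|\mu|-\gamma-\nu/2}\lesssim\frac1{\nu+\min\{s^2/\gamma,\,s\}},$$
where we used $|\mu|-\gamma-\nu\ge s^2/(8\gamma+2s)$. In particular $s\|\mathcal H(z)\|\lesssim\sqrt\tau$. The identity $\gamma z\Lambda\mathcal H(z)=I-(\nu+1-z)\mathcal H(z)$ gives
$$\|\gamma\Lambda\mathcal H(z)\|\le1+(\nu+s)\|\mathcal H(z)\|\lesssim\sqrt\tau.$$
For $s\le\gamma$, the same identity gives
$$s\|\gamma\Lambda\mathcal H(z)\|\lesssim s+\frac{s(\nu+s)}{\nu+s^2/\gamma}\lesssim\gamma.$$
For $s\ge\gamma$, the bound $s\|\gamma\Lambda\mathcal H(z)\|\lesssim\gamma$ follows from $\|\Lambda\|\le3$ and $\|\mathcal H(z)\|\lesssim1/s$. Integrating over $z$ and maximizing over $i$ proves (10) and (11).

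**Initial Values.** Let $Y^t=(P^t-J)O^0$, so that $Y=\mathcal SO$. Then
$$\|Y\|_{\max}^2\le\sum_t\|P^t-J\|_\infty^2\,\|O\|_{\max}^2\le4K\|O\|_{\max}^2.$$
For any matrix $Z$,
$$\|(PZ)_j\|^2=(1-\gamma)\|Z_j\|^2+\gamma\|(WZ)_j\|^2-\gamma(1-\gamma)\|(\Lambda Z)_j\|^2.$$
Put $\mathcal E_t=\sum_jR_{ij}\mathbb E\|y_j^t\|^2$. Using $RW\le R/q$ again,
$$\mathcal E_{t+1}\le(1+\nu)\mathcal E_t-\frac\gamma2\sum_jR_{ij}\mathbb E\|(\Lambda Y^t)_j\|^2.$$
Summation yields $\frac\gamma2\sum_jR_{ij}|\Lambda Y|_j^2\le\mathcal E_0+\nu\sum_{t<T}\mathcal E_t\le8\|O\|_{\max}^2$. This proves (12). ∎

### A.2 Proof of Lemma 3.3

The compressor's input in (13) is $X^0+U^1$ at $t=1$. For $t\ge2$ it is $E^{t-1}+\dot X^{t-1}+U^t-U^{t-1}$. By Assumption 2.3, each row of $E^t$ has $L^2$ norm at most $\sqrt{1-\delta}$ times that of the corresponding input row. Unrolling and applying Young's convolution inequality gives, for each agent $j$,
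$$|E|_j\le\frac2\delta\big(|\dot X|_j+2|U|_j\big)+\frac{|O|_j}{\sqrt\delta}.$$

Next, $J\dot X=JU$ and $(D+\gamma B\Lambda)\mathcal S=\Pi$. Hence (14) implies
$$\dot X=JU+PD\mathcal SU-\gamma B\Lambda\mathcal SO+\gamma\Lambda D\mathcal SE.$$
By (11) and (12),
$$\|\dot X\|_{\rm loc}\lesssim\|U\|_{\rm loc}+\|D\mathcal SU\|_{\rm loc}+\sqrt\gamma\,\|O\|_{\max}+\gamma\|E\|_{\rm loc}.$$
Substitute the bound on $E$. When $\gamma/\delta$ is small, the term in $\|\dot X\|_{\rm loc}$ is absorbed and $\gamma/\sqrt\delta\le\sqrt\gamma$. This gives (15). ∎

### A.3 Proof of Lemma 3.4

The innovations $\omega_i^t-(1-\beta)\omega_i^{t-1}$ are conditionally centered and conditionally independent across agents. Their second moments are at most $2\beta^2\sigma^2+2L^2\mathbb E\|\theta_i^t-\theta_i^{t-1}\|^2$. Summing the resulting variance recursions gives
$$\beta|\omega|_i^2\le2N^2+2L^2|D\Theta|_i^2,\qquad n\beta\sum_{t<T}\mathbb E\|\bar\omega^t\|^2\le2N^2+\frac{2L^2}n\sum_i|D\Theta|_i^2.$$
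The second inequality implies the second claim. For the first claim, write
$$v_i^t-v_i^{t-1}=\big[\nabla f_i(\theta_i^t;\zeta_i^t)-\nabla f_i(\theta_i^{t-1};\zeta_i^t)\big]+\beta\big[\nabla f_i(\theta_i^{t-1};\zeta_i^t)-\nabla f_i(\theta_i^{t-1})\big]-\beta\omega_i^{t-1}.$$
Thus $|\dot V|_i\le L|D\Theta|_i+\beta\sigma\sqrt T+\beta|\omega|_i\lesssim L|D\Theta|_i+N$ for each $i$. ∎

## B Missing Proofs from Section 4

Let $\nabla F^t$ stack the gradients $\nabla f_i(\theta_i^t)$. Without noise and compression, (3) reads
$$\Theta^{t+1}=P_\theta(\Theta^t-\eta G^t),\qquad G^{t+1}=P_g(G^t+\nabla F^{t+1}-\nabla F^t),\tag{21}$$
with $\Theta^0=0$ and $G^0=\nabla F^0$. When $P_\theta=P_g=P$, eliminating $G$ gives
$$\Theta^{t+2}-2P\Theta^{t+1}+P^2\Theta^t=-\eta P^2(\nabla F^{t+1}-\nabla F^t).\tag{22}$$

### B.1 Proof of Theorem 4.1

**A Wave That Grows toward One Agent.** Let $M$ be a large absolute constant and $c_1\le1/(4M)$ a small one. Set
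$$\xi=c_1a^{1/3},\quad\alpha=M^2\gamma\xi^3,\quad h=\alpha/\eta\le L/2,\quad z=e^{\mathrm i\gamma\xi},\quad\varsigma=\sqrt{\alpha(1-z)}.$$
Then $|\varsigma|\le\gamma\xi/4$ and $\varsigma=M\gamma\xi^2e^{-\mathrm i\pi/4}(1+\mathcal O(\xi))$. The polynomial (4) factors as
$$\Phi(z,p)=\big(z-(1+\varsigma)p\big)\big(z-(1-\varsigma)p\big).\tag{23}$$
Write its root $p_0=z/(1+\varsigma)$ as $1-\gamma+\gamma w_0$. Because $M\xi\le1/4$,
$$w_0=1+\mathrm i\xi-M\xi^2e^{-\mathrm i\pi/4}+\mathcal O(\xi^2),$$
with an implied constant independent of $M$.

Define $u_0=1$, $u_1=w_0$ and $5u_{k+1}=6w_0u_k-u_{k-1}$. At $w_0=1$, the characteristic roots of this recursion are $1$ and $1/5$. For small $\xi$ they remain separated, and the larger one is $\lambda=1+\frac32(w_0-1)+\mathcal O(\xi^2)$. Hence
$$|\lambda|^2=1-\tfrac3{\sqrt2}M\xi^2+\mathcal O(\xi^2).$$
Fix $M$ so that $|\lambda|\le e^{-\xi^2}$, and then fix $c_1$. We obtain $|u_k|\lesssim e^{-\xi^2k}$.

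Take any agent $o$ and let $r=\lfloor\text{girth}/2\rfloor-1\gtrsim\log n$. The ball of radius $r$ around $o$ is a tree. Define $\mathbf u\in\mathbb C^n$ to equal $u_k$ at distance $k\le r$ from $o$, and zero elsewhere. Then $(W-w_0)\mathbf u$ vanishes at distances below $r$ and is $\mathcal O(e^{-\xi^2r})$ everywhere.

At $p=P$, the first factor of (23) is $(1+\varsigma)\gamma(w_0-W)$. The second has $\infty$-norm $\mathcal O(\gamma)$. Thus
$$\|\Phi(z,P)\mathbf u\|_\infty\lesssim\gamma^2e^{-\xi^2r},\qquad|(P^2\mathbf u)_o|=|p_0|^2\gtrsim1.$$

**The Forced Response.** For $\kappa\ge0$, let $b=-\kappa\Phi(z,P)\mathbf u/(\eta(z-1))$. For an absolute constant $C_0$,
$$\|b\|_\infty\le b_*:=\frac{C_0\kappa\gamma e^{-\xi^2r}}{\eta\xi}.$$
Let $y^t\in\mathbb C^n$ solve (21) with $\nabla F^t=hy^t+z^tb$. The sequence $\kappa z^tP^2\mathbf u$ is a particular solution of (22).

We check that $y^t$ approaches this solution. Every eigenvalue $p\ne1$ of $P$ lies in $[1/2,1)$. For such $p$ we have $\Phi(1,p)>0$, $\Phi(-1,p)>0$ and $|\Phi(0,p)|<1$, so both roots of $\Phi(\cdot,p)$ lie in the open unit disc. The means of both sequences obey the stable recursion $\bar y^{t+1}=(1-\alpha)\bar y^t-\eta z^t\bar b$. Therefore $y^t-\kappa z^tP^2\mathbf u\to0$.

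For real $p\in[0,1]$, each factor of (23) has imaginary part at least $\gamma\xi/2$. As $P$ is symmetric, this gives
$$\frac h{\sqrt n}\|\kappa P^2\mathbf u\|\le\frac{4\alpha b_*}{\gamma\xi}\le\frac{b_*}4.$$
By linearity, there is a time $t_0$ independent of $\kappa$ such that
$$h|y_o^t|\gtrsim\xi^4e^{\xi^2r}b_*,\qquad\frac h{\sqrt n}\|y^t\|\le b_*\qquad\text{for all }t\ge t_0.\tag{24}$$

**The Objective.** Put $s=2\epsilon/A$, $\ell=\eta s$ and $T_\epsilon=\Delta/(2\eta s^2)$. If $A=1$, take $\kappa=0$. Otherwise choose $\kappa$ so that $b_*=c_2L\ell$, for a small absolute constant $c_2$.

Let $\phi'$ equal $-s$ up to $\Delta/(2s)$, then rise with slope $L/2$ to zero and remain there. Let $\psi:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ near the origin, and supported in the open ball of radius $1/2$. For $(x,y)\in\mathbb R\times\mathbb C\cong\mathbb R^3$, define
$$f_i(x,y)=\phi(x)+\frac h2|y|^2+\sum_{0\le t\le T_\epsilon}\big\langle z^tb_i,\ y-y_i^t\big\rangle\,\psi\Big(\frac{(x-t\ell,\ y-y_i^t)}{\ell}\Big),$$
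where $\langle\cdot,\cdot\rangle$ is the real inner product.

The summands have disjoint supports. Their values, gradients and Hessians are $\mathcal O(b_*\ell)$, $\mathcal O(b_*)$ and $\mathcal O(b_*/\ell)$ respectively. So $f_i$ is $L$-smooth for small $c_2$. The initial gap is at most $\Delta/2+\mathcal O(\epsilon^2/L)$, which is below $\Delta$ for small $\epsilon$. Also $\Gamma\lesssim\epsilon$.

By construction, $\nabla f_i(t\ell,y_i^t)=(-s,\ hy_i^t+z^tb_i)$. Induction in (21) then shows that $\theta_i^t=(t\ell,y_i^t)$ for $t\le T_\epsilon$. At these times,
$$\nabla f(\theta_i^t)=(-s,\ hy_i^t)+\mathcal O(b_*).$$
Since $b_*\lesssim s$, (24) gives the claimed bound on the mean.

If $A=1$, every gradient has norm $2\epsilon$. If $A>1$, then $a^{4/3}n^{c_0a^{2/3}}\ge1/(2c_0)$. For small enough $c_0$, the first bound in (24) then dominates the $\mathcal O(b_*)$ term and gives $\|\nabla f(\theta_o^t)\|\ge As=2\epsilon$. ∎

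### B.2 Proof of Proposition 4.2

Let $\xi=2\pi/n$, $\alpha=16\gamma\xi^3$ and $h=\alpha/\eta\le L$. Take $f_j(\theta)=\frac h2\theta^2+\theta\cos(\xi j)$. The Fourier mode $(e^{\mathrm i\xi j})_j$ is an eigenvector of $P$ with eigenvalue $p=1-\gamma+\gamma e^{\mathrm i\xi}$, and $|p|\ge1-\gamma\xi^2$.

Substituting $z=p(1+x)$ in $\Phi(z,p)=0$ gives $x^2+\alpha px=\alpha(1-p)$. Its roots are
$$x_\pm=\pm4\gamma\xi^2e^{-\mathrm i\pi/4}(1+\mathcal O(\xi)).$$
For large $n$, we get $|z_+|\ge(1-\gamma\xi^2)(1+2\gamma\xi^2)>1>|z_-|$. The coefficient of this mode in $\Theta^t$ is zero at $t=0$ and non-zero at $t=1$. By (22), it is a non-zero multiple of $z_+^t-z_-^t$, which diverges. ∎

### B.3 Proof of Theorem 4.3

**A Lower Bound from the Mixing Time.** Let $Z$ be the pseudoinverse of $\Lambda$. Since $\Lambda Z=\Pi$, we have $\|Z\|_\infty\ge1/2$.

We use one published fact (Aldous, 1982; Peres & Sousi, 2015). For a reversible irreducible chain, the lazy mixing time is at most an absolute constant times the Cesàro mixing time. In our notation,
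$$\tau\lesssim\min\Big\{t:\Big\|\frac1t\sum_{k=1}^tW^k-J\Big\|_\infty\le\frac12\Big\}.$$
The matrix inside the norm equals $W(I-W^t)Z/t$, so $\tau\lesssim\|Z\|_\infty$.

Taylor's formula gives
$$e^{-t\Lambda}Z^2=Z^2-tZ+\int_0^t(t-u)e^{-u\Lambda}\Pi\,du.$$
As $e^{-u\Lambda}$ is stochastic, $t\|Z\|_\infty\le2\|Z^2\|_\infty+t^2$. Choosing $t=\|Z\|_\infty/2$, as in the Landau–Kolmogorov inequality, yields
$$\|Z^2\|_\infty\gtrsim\tau^2.\tag{25}$$

**Small Steps.** Put $\alpha=\eta L$ and $K=\tau/\gamma$. With all $b_i=1$, the gradients are $(1-\alpha)^t$, and their squares sum to at least $1/(2\alpha)$. This proves the claim when $\alpha K\le1$.

**Large Steps.** Suppose that $\alpha K>1$. Let $K_\theta=\tau/\gamma_\theta$ and $K_g=\tau/\gamma_g$, both at least $K$. Set $w=1-1/(8\alpha K_\theta K_g)$, so that $(1-w)\max\{K_\theta,K_g\}\le1/8$.

For either gossip step, write $\mathcal S(w)=\sum_tw^t(P^t-J)$. Define $\mathcal A(w)=P_\theta\mathcal S_\theta(w)\mathcal S_g(w)$. Lemma 3.2 gives $\|\mathcal A(w)\|_\infty\le4K_\theta K_g$.

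For a matching lower bound, note that $\mathcal A(1)=P_\theta Z^2/(\gamma_\theta\gamma_g)$ and $\|P_\theta^{-1}\|_\infty\le2$. Moreover $\mathcal S(1)=(I+(1-w)P\mathcal S(1))\,\mathcal S(w)$, where the first factor has norm at most $5/4$. With (25), this gives
$$\|\mathcal A(w)\|_\infty\gtrsim\|\mathcal A(1)\|_\infty\gtrsim K_\theta K_g.$$

Choose a sign vector $\mathbf s$ that attains $\|\mathcal A(w)\|_\infty$, and let $b=\Pi\mathbf s/2$. Then $|b_i|\le1$ and $f'(\theta)=L\theta$. Put $y^t=L\Theta^t$. If $\sum_t|y_i^t|^2=\infty$ for some $i$, we are done. Otherwise $\tilde y=\sum_tw^ty^t$ converges. All vectors in (21) have mean zero, so
$$\tilde y=-\alpha w\,\mathcal A(w)\big(b+(1-w)P_g\tilde y\big).$$
Since $\alpha(1-w)\|\mathcal A(w)\|_\infty\le1/2$, we obtain $\|\tilde y\|_\infty\gtrsim\alpha\|\mathcal A(w)b\|_\infty\gtrsim\alpha K_\theta K_g$. Finally, Cauchy–Schwarz gives
$$\max_i\sum_t|y_i^t|^2\ge(1-w^2)\|\tilde y\|_\infty^2\gtrsim\alpha K_\theta K_g\ge K.\qquad∎$$
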